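# Dynamic Correlation Clustering Below 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation clustering, due to Bansal, Blum and Chawla, asks for a partition of the vertices of a graph that minimizes the number of cut edges plus the number of uncut non-edges. Cao et al. [ICALP'26] maintain a $1.485$-approximation under edge updates chosen by an adaptive adversary, with worst-case update time $O(\log 1/\delta)$ for failure probability $\delta$. Their algorithm rounds the cluster LP, whose integrality gap is $4/3$.

We give a fully dynamic algorithm that passes this gap. For every $\alpha>0$, it maintains a $c$-approximation for a constant $c<4/3$ against an adaptive adversary, with worst-case update time $O(\log^\alpha n\cdot\log 1/\delta)$. A ratio below $4/3$ was previously known only for static graphs and in polynomial time, by recent work of Azizeddin and Kipouridis. With update time $O(\log 1/\delta)$ we obtain the ratio $4/3+\varepsilon$. Both results use a black-box reduction from the dynamic problem to the static problem on graphs of bounded degree.

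## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges. A partition of $V$ *violates* the edges that it cuts and the non-edges that it keeps inside a part. Its cost is the number of violated pairs, and correlation clustering asks for the minimum cost $\mathrm{opt}$.

We study the fully dynamic problem. The graph starts empty, and edges are inserted and deleted by an adversary who sees the current clustering. We use the guarantee of [15]. An algorithm is *$(c,\delta)$-accurate* if, for every such adversary and every index $i$ fixed in advance, its clustering after update $i$ costs at most $c\cdot\mathrm{opt}$ with probability at least $1-\delta$.

### 1.1 Prior work

**Polynomial time approximation.** The first constant ratio appeared in [7]. Pivoting gives $3$ [1], rounding the metric LP gives $2.06$ [16], and stronger relaxations go below $2$ [17, 18]. Cao et al. [13] introduced the cluster LP and rounded it within $1.485$. They also showed that its integrality gap is at least $4/3$, using line graphs. García-Soriano and Schohn [21] improved the rounding to $1.3865$.

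Azizeddin and Kipouridis [5] proved that the gap is exactly $4/3$, and that their rounding does better unless the LP solution is nearly half-integral. They treat that case with a new semidefinite program and obtain the ratio $4/3-10^{-63}$ in polynomial time.

**Near-linear time.** The ratios $1.847$ [19], $1.485$ [14] and $1.3865+\varepsilon$ [21] can be reached in near-linear and even sublinear time. We know of no earlier near-linear time algorithm with a ratio below $4/3$.

**Dynamic clustering.** Algorithms based on pivoting reach ratios close to $3$ against an oblivious adversary [9, 10, 20]. Braverman et al. obtain a constant ratio in polylogarithmic amortized time, for an adaptive adversary [12] and for vertex updates [11]. The closest result to ours is Theorem 1 of Cao et al. [15], a $(1.485,\delta)$-accurate algorithm with worst-case update time $O(\log 1/\delta)$.

### 1.2 Our results and techniques

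Throughout, $\delta\in(0,1/2]$. Our main result is the following.

**Theorem 1.** *For every $\alpha>0$ there is a constant $c<4/3$ such that fully dynamic correlation clustering has a $(c,\delta)$-accurate algorithm with worst-case update time $O(\log^\alpha n\cdot\log 1/\delta)$.*

The proof also gives a static $c$-approximation in $O(n+m\log^\alpha n)$ time. Along the way, we improve the ratio of [15] at the same update time.

**Theorem 2.** *For every constant $\varepsilon>0$ there is a $(4/3+\varepsilon,\delta)$-accurate algorithm with worst-case update time $O(\log 1/\delta)$.*

We have not computed the margin $4/3-c$, and we do not claim that it exceeds the static margin of [5]. The hidden constants are very large. Whether a ratio below $4/3$ is possible with constant update time remains open. Both theorems use the computer-assisted LP rounding analysis of [5], which we state as Theorem 15.

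**From bounded degree to dynamic.** The framework of [15] needs a static algorithm whose running time is proportional to the cost of a given clustering. There, each static algorithm is adapted to this requirement separately. We do the adaptation once for all algorithms.

**Theorem 3.** *Let $c\ge1$, and let $t(n)\ge1$ be nondecreasing with $t(O(n))=O(t(n))$. Suppose that, for every constant $\Delta$, graphs of maximum degree $\Delta$ can be clustered in $O(n\,t(n))$ time with expected cost at most $c\cdot\mathrm{opt}$. Then, for every constant $\varepsilon>0$, there is a $(c+\varepsilon,\delta)$-accurate algorithm for general graphs with worst-case update time $O(t(n)\log 1/\delta)$.*

We first set aside nearly isolated cliques, as in preclustering [17, 15]. We then separate the degree scales by shifting [6], and sample vertices at a rate inversely proportional to their scale. Such sampling is known to preserve the value of constraint satisfaction problems over a fixed alphabet [8]. Here the number of clusters is unbounded, and solutions must be lifted in linear time. Our lifting is a fractional form of the greedy arguments in [22, 29].

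Theorems 1 and 2 follow from Theorem 3 and the next statement.

**Theorem 4.** *Consider graphs whose maximum degree is any constant $\Delta$.*

*(a) For every constant $\varepsilon>0$, expected cost at most $(4/3+\varepsilon)\,\mathrm{opt}$ can be achieved in $O(n)$ time.*

*(b) For every $\alpha>0$ there is a $c<4/3$, independent of $\Delta$, such that expected cost at most $c\cdot\mathrm{opt}$ can be achieved in $O(n\log^\alpha n)$ time.*

**Rounding in linear time.** We turn the pivot phase of [5] into a local search. The idea of greedily extracting clusters that pay for themselves is from [21, Remark 3.1].

**The half-integral case.** Like [5], we are then left with nearly half-integral solutions, but we do not use their semidefinite program. We show that, unless one of two further local roundings beats $4/3$, a graph on the support of the LP solution is nearly bipartite. A vector that exhibits this improves the rounding. That the gap instances come from confusing bipartite graphs with random ones was pointed out in [13].

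**Nearly bipartite graphs.** We find this vector with sublogarithmic overhead. The method combines Trevisan's repeated spectral partitioning [31], a case distinction on the number of large eigenvalues in the spirit of [3], and collisions of random walks [23, 25]. A general SDP solver is run only on an instance that is smaller by a polylogarithmic factor.

## 2 Dynamic Framework

We work on a word RAM that can draw a uniform integer from a given range in constant time. We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and $e(X,Y)$ for the number of edges between $X$ and $Y$. A set is *valid* if each of its vertices is adjacent to at least half of the others. A valid set $S$ has diameter at most $2$, and $|S|\le2|N[u]|$ for all $u\in S$.

**Observation 5.** *If a cluster of an optimal clustering is split in two, at least half of the pairs between the parts are edges. In particular, optimal clusters are valid.*

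A *cluster representation* $(\mathcal C,D)$ of $G$ is a clustering $\mathcal C$ together with its set $D$ of violated pairs [15]. Each vertex stores its cluster, and each cluster stores its size and a list of its vertices. Static algorithms modify the representation in place.

**Theorem 6** ([15, Theorems 4 and 8], with repetition). *Let $t\ge1$. Suppose that any cluster representation $(\mathcal C,D)$ can be turned, in $O(t|D|)$ time, into one that is $c$-approximate with probability at least $1/2$. Then for every constant $\varepsilon>0$ there is a $(c+\varepsilon,\delta)$-accurate dynamic algorithm with worst-case update time $O(t\log 1/\delta)$.*

An additive guarantee in expectation is enough.

**Lemma 7.** *Suppose that, for every constant $\rho>0$, we can turn $(\mathcal C,D)$ in $O(t|D|)$ time into $(\mathcal C',D')$ with $\mathbb E|D'|\le c\cdot\mathrm{opt}+\rho|D|$. Then the hypothesis of Theorem 6 holds with ratio $c+\varepsilon$, for every constant $\varepsilon>0$.*

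*Proof.* Take $\rho=\varepsilon/(2c+2\varepsilon)$ and iterate, always keeping the better clustering. While the cost exceeds $(c+\varepsilon)\mathrm{opt}$, each run multiplies it by at most $1-\rho$ in expectation. So the input costs of these runs have expected sum at most $|D|/\rho$. Stop when the cost is zero or the sum of the input costs exceeds $2|D|/\rho$, and apply Markov's inequality. ∎

## 3 Degree Reduction

This section proves Theorem 3. We pass through instances with *tolls*, in which each vertex $v$ pays an extra integer $a_v\ge0$ unless it is a singleton. Observation 5 still holds, because splitting a cluster never increases the tolls.

### 3.1 Removing cores

Fix a constant $\gamma\le10^{-4}$. Let $d_D(v)$ be the number of pairs of $D$ at $v$, and let $d_D(K)=\sum_{v\in K}d_D(v)$. A cluster $K\in\mathcal C$ is *light* if $d_D(K)\le\gamma|K|^2$. Its *core* is then $K^\circ=\{v\in K:d_D(v)\le|K|/100\}$. Write $k=|K^\circ|$. Since $|K\setminus K^\circ|\le|K|/100$, every $v\in K^\circ$ has $|N[v]\triangle K^\circ|\le\beta k$, where $\beta=1/40$.

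Let $X$ be the set of vertices in no core. A vertex of $X$ is a *candidate* for $K^\circ$ if it has at least $k/4$ neighbors there. The next lemma is a variant of the atom lemmas in [17, 15].

**Lemma 8.** *In an optimal clustering, each core lies in one cluster, and all other vertices of that cluster are candidates for it.*

*Proof.* By Observation 5, every cluster $S$ that meets $K^\circ$ has $|S\setminus K^\circ|\le2\beta k$. Choose $S$ with $|S\cap K^\circ|$ largest.

If $|S\cap K^\circ|\le k/2$, make $K^\circ$ a cluster of its own. This saves at least $\frac k2(\frac k2-2\beta k)$ inside $K^\circ$ and cuts at most $\beta k^2$ further edges, contradicting optimality.

If $k/2<|S\cap K^\circ|<k$, move $K^\circ\setminus S$ into $S$. Each moved vertex saves more than $k/2-2\beta k$ towards $S\cap K^\circ$. It loses at most $2\beta k$ towards $S\setminus K^\circ$, at most $\beta k$ towards other moved vertices, and at most $\beta k$ towards vertices left behind. This is again an improvement.

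Hence $K^\circ\subseteq S$. A second core in $S$, of size $k'$, would give both $k'\le2\beta k$ and $k\le2\beta k'$, which is impossible. Finally, each $v\in S\setminus K^\circ$ has at least $(|S|-1)/2-(|S|-k-1)\ge k/4$ neighbors in $K^\circ$. ∎

For $v\in X$, let $a_v$ be the maximum of $0$ and the numbers $2|N(v)\cap K^\circ|-|K^\circ|$ over all cores. Let $I$ be the graph $G[X]$ with these tolls. To *lift* a clustering $P$ of $I$, add the cores as clusters, and let each singleton $v$ with $a_v>0$ join a core attaining $a_v$.

**Lemma 9.** *There is an $R\ge0$ with $R+\mathrm{opt}(I)\le\mathrm{opt}(G)+O(\gamma|D|)$ such that every $P$ lifts to cost at most $R+\mathrm{cost}_I(P)+O(\gamma|D|)$. Moreover, $\sum_{v\in X}|N[v]|=O(|D|/\gamma)$. In $O(|D|/\gamma)$ time we can build $I$, and we can compute the representation of the better of $\mathcal C$ and a given lift.*

*Proof.* Let $K^\circ$ have $n_K$ candidates. Those outside $K$ each have at least $k/4$ violated pairs with $K$, and those inside $K$ have $d_D(v)>k/100$. Thus $n_Kk\le104\,d_D(K)$. This gives $n_K=O(\gamma k)$ and $\sum_Kn_K^2=O(\gamma|D|)$.

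Let $Z$ be the cost of the pairs that touch a core when every core is a cluster. Put $R=Z-\sum_va_v$. It is nonnegative because $Z$ counts all edges from $X$ to cores. Apart from pairs of candidates that join the same core, the lift costs $R+\mathrm{cost}_I(P)$.

Conversely, take an optimal clustering of $G$, remove the cores, and make their companions singletons. By Lemma 8, the result $P$ has $R+\mathrm{cost}_I(P)\le\mathrm{opt}(G)+\sum_Kn_K^2$.

For $v\in K$ we have $|N[v]|\le|K|+d_D(v)$. If $K$ is not light, then $|K|^2<d_D(K)/\gamma$. If $K$ is light and $v\in X$, then $|K|<100\,d_D(v)$. This bounds the sum of the neighborhood sizes.

Clusters untouched by $D$ are cores without candidates and are never read. A scan of $D$ identifies $X$, and we can afford to list $N[v]$ for every $v\in X$. Only vertices of $X$ move, so the new violated pairs are found by comparing $N[v]$ with the new cluster of $v$, for $v\in X$. We abort and keep $\mathcal C$ once there are more than $|D|$ violated pairs. ∎

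### 3.2 Separating degrees

In $I$, put $\omega(v)=|N[v]|+a_v$. Then $\omega(X)=\sum_v\omega(v)=O(|D|/\gamma)$. Fix an integer $J\ge2$, and give $v$ the level $\lfloor\log_J\omega(v)\rfloor$. Group the levels into *bands* of $J$ consecutive levels, using the offset that cuts the fewest edges between adjacent levels.

Let $I_j$ be the instance induced by band $j$. Let it have $n_j$ vertices, and let $d_j$ be its largest value of $\omega$. Then $\sum_jn_jd_j\le J^J\omega(X)$. Let $R'$ be the number of edges between bands. A union of clusterings of the $I_j$ costs $R'$ plus the sum of their costs.

**Lemma 10.** $R'+\sum_j\mathrm{opt}(I_j)\le\mathrm{opt}(I)+3\omega(X)/J$.

*Proof.* Split an optimal clustering along the bands. At most $\omega(X)/J$ newly cut edges join adjacent levels. If the cluster of $v$ contains a vertex two or more levels below $v$, then its size is at most $2\omega(v)/J$. Charging each remaining newly cut edge to its higher end therefore bounds their number by $2\omega(X)/J$. ∎

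### 3.3 Sampling vertices

**Lemma 11.** *The algorithm assumed in Theorem 3 extends to instances with bounded degrees and bounded tolls.*

*Proof.* Attach to each $v$ a clique of $a_v$ new vertices, all adjacent to $v$. Any clustering extends at equal cost: the clique joins $v$ if $v$ is a singleton, and otherwise stays alone. Conversely, restricting a clustering to the old vertices does not increase the cost. Indeed, if $v$ shares its cluster with another old vertex $u$, then every vertex attached to $v$ forms a violated pair with $v$ or with $u$. ∎

Now consider an instance on a set $V$ of $n$ vertices with $|N[v]|+a_v\le d$ for all $v$. Let $C<d$ be a large integer constant and put $p=C/d$. Let $U$ contain each vertex independently with probability $p$, and set $w(v)=1+\mathbf 1_U(v)/p$. A set used as an argument denotes summation over that set.

A *labeling* assigns masses $x(v,\ell)\ge0$ to pairs of a vertex and a label. It is *bounded* if $\sum_\ell x(v,\ell)\le w(v)$ for every $v$ and $x(V,\ell)\le4d$ for every $\ell$. Define the scores
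$$\sigma_v(x,\ell)=2x(N[v],\ell)-x(V,\ell)-a_v,\qquad \varphi_v(x)=\max\{0,\max_\ell\sigma_v(x,\ell)\}.$$

**Lemma 12.** *Let $Z=\sup_x\sum_v(\mathbf 1_U(v)/p-1)\varphi_v(x)$, where $x$ ranges over the bounded labelings. For every $\varepsilon>0$, we have $\mathbb EZ\le\varepsilon nd$ once $C$ is large enough in terms of $\varepsilon$.*

*Proof.* We first reduce to a constant number of labels. Fix an integer $q$ and a bounded $x$. Give each label a random color in $[q^2]$. The *class* of $\ell$ consists of its color and of $x(V,\ell)$ rounded down to a multiple of $d/q$. There are $O(q^3)$ classes. For a class $i$, let $m_i$ be its rounded mass and let $y_i(u)=\sum_{\ell\in i}x(u,\ell)$. Put
$$\psi_v(y)=\max\{0,\max_i(2y_i(N[v])-m_i-a_v)\}.$$

Write $\theta_\ell=x(N[v],\ell)$. Within a class, the sum of the $\theta_\ell$ exceeds their maximum by at most $(\sum_{\ell\ne\ell'}\theta_\ell\theta_{\ell'})^{1/2}$. Hence
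$$\varphi_v\le\psi_v\le\varphi_v+\frac dq+2\Big(\sum_{\ell\ne\ell'\text{ of equal color}}\theta_\ell\theta_{\ell'}\Big)^{1/2}.$$
The last term has expectation at most $2w(N[v])/q$. So some coloring has $\sum_v(\psi_v-\varphi_v)\le3d\,w(V)/q$. Therefore
$$Z\le\frac{3d\,w(V)}q+\sup_{0\le y_i\le w}\ \sum_v\Big(\frac{\mathbf 1_U(v)}p-1\Big)\psi_v(y).$$

Let $U'$ be an independent copy of $U$. Put $\xi=(\mathbf 1_U-\mathbf 1_{U'})/p$ and $w'=1+(\mathbf 1_U+\mathbf 1_{U'})/p$. By Jensen's inequality, the expected supremum is at most $\mathbb E\sup_{0\le y_i\le w'}\sum_v\xi(v)\psi_v(y)$. Given $w'$, the $\xi(v)$ are independent random signs times fixed numbers.

Use $\max(f,g)=(f+g+|f-g|)/2$ and the contraction principle [27], by which taking absolute values coordinatewise does not increase the expected supremum of a Rademacher sum. It follows that the expected supremum for a maximum is at most the sum of the expected suprema for its arguments. The constants $m_i+a_v$ contribute zero in expectation. So we obtain the bound
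$$O(q^3)\sum_u\mathbb E\big[w'(u)\,|\xi(N[u])|\big].$$
Here $\mathbb E[w'(u)|\xi(u)|]\le4/p$. Also, $\xi(N(u))$ is independent of $w'(u)$ and has mean zero and variance at most $2d/p$. Thus $\mathbb EZ=O(nd/q+q^3nd/\sqrt C)$. Choose $q$ and then $C$. ∎

**Lemma 13.** *Under the hypothesis of Theorem 3, for every constant $\varepsilon>0$, an instance with $|N[v]|+a_v\le d$ for all $v$ can be clustered in $O(nd+n\,t(n))$ time with expected cost at most $c\cdot\mathrm{opt}+\varepsilon nd$.*

*Proof.* If $d\le C$, use Lemma 11. Otherwise, let $H$ be the instance induced by $U$, with tolls $\lfloor pa_v\rfloor$. Restricting an optimal clustering shows $\mathbb E\,\mathrm{opt}(H)\le p^2\mathrm{opt}$.

Delete the edges at vertices whose degree in $H$ exceeds $2C$. By Chebyshev's inequality, their expected number is $O(p^2nd/C)$. Apply Lemma 11. Then break clusters with more than $4C$ vertices into singletons, which does not increase the cost in the pruned graph. The resulting clustering $Q$ satisfies
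$$\mathbb E\,\mathrm{cost}_H(Q)/p^2\le c\cdot\mathrm{opt}+O(nd/C).$$

Use the non-singleton clusters of $Q$ as labels. Let $h(v,\ell)=1/p$ for $v\in\ell$, and $h(v,\ell)=0$ otherwise. With $s(u,v)=1$ for $v\in N[u]$ and $s(u,v)=-1$ otherwise, define
$$\mathrm{gain}(x)=\tfrac12\sum_{\ell,u,v}s(u,v)x(u,\ell)x(v,\ell)-\sum_{v,\ell}a_vx(v,\ell).$$
Its partial derivatives are the scores $\sigma_v(x,\ell)$. Also, $p^2\,\mathrm{gain}(h)\ge|E(H)|-\mathrm{cost}_H(Q)-|U|$. So $\mathbb E\,\mathrm{gain}(h)\ge|E|-c\cdot\mathrm{opt}-O(nd/C)$.

We replace $h$ by a labeling of all of $V$ in $r$ steps, for a constant $r$. Start from $x_0=h$. In the labeling $b_i$, every $v$ with $\varphi_v(x_i)>0$ puts mass $1$ on a label of highest score. Set $x_{i+1}=x_i+(b_i-h)/r$.

A positive score requires $x_i(N[v],\ell)>x_i(V,\ell)/2$, while $\sum_vx_i(N[v],\ell)\le d\,x_i(V,\ell)$. So $b_i(V,\ell)\le2d$. Each $x_i$ is a convex combination of $h,b_0,\dots,b_{i-1}$ and hence is bounded. Expanding the quadratic gives
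$$\mathrm{gain}(x_{i+1})-\mathrm{gain}(x_i)\ge-\frac Zr-\frac1{2r^2}\sum_\ell\big(b_i(V,\ell)+h(V,\ell)\big)^2\ge-\frac Zr-\frac{3d\,w(V)}{r^2}.$$

In $x_r$ every vertex has total mass at most $1$. Let each $v$ independently take label $\ell$ with probability $x_r(v,\ell)$, and otherwise be a singleton. The expected cost is at most $|E|-\mathrm{gain}(x_r)+n/2$. Overall, it is at most $c\cdot\mathrm{opt}+\mathbb EZ+O(nd/r+nd/C)$, and Lemma 12 applies. Each vertex carries at most $r+1$ labels, so the lifting takes $O(nd)$ time. ∎

*Proof of Theorem 3.* Apply Lemma 13 with accuracy $\varepsilon_1$ to every band, and lift the union. Since $R,R'\ge0$ and $c\ge1$, Lemmas 9 and 10 give
$$\mathbb E|D'|\le c\cdot\mathrm{opt}+O\Big(\gamma+\frac1{J\gamma}+\frac{\varepsilon_1J^J}\gamma\Big)|D|.$$
The time is $O(t(n)|D|)$. Choose $\gamma$, $J$ and $\varepsilon_1$ in this order, and apply Lemma 7 and Theorem 6. ∎

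## 4 Dynamic Cluster LP

From now on the graph has constant maximum degree $\Delta$. We output and remove all components that are cliques. Every optimal cluster then touches a violated pair, so $\mathrm{opt}=\Omega(n/\Delta)$. An additive error of $\varepsilon n$ is thus an arbitrarily small relative error.

A *fractional cover* gives weights $z_S\ge0$ to nonempty sets so that $\sum_{S\ni u}z_S=1$ for every $u$. Put $y_{uv}=\sum_{S\ni u,v}z_S$ and $x_{uv}=1-y_{uv}$. The cluster LP minimizes
$$\mathrm{obj}(x)=\sum_{e\in E}x_e+\sum_{e\notin E}y_e.$$

### 4.1 Solving the cluster LP

A *fractional packing* has total weight at most $1$ at every vertex. A packing of sets is completed to a cover by adding singletons.

**Lemma 14.** *Consider objects that each cover $O(1)$ vertices, with $O(1)$ objects at each vertex. Let $f$ be a convex polynomial of degree at most two in their weights, with $O(1)$-bit rational coefficients and each variable in $O(1)$ monomials. For every constant $\varepsilon>0$ and every large enough integer constant $N$, we can minimize $f$ over fractional packings up to $\varepsilon n$ in $O(n)$ time, with all weights multiples of $1/N$.*

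*Proof.* Let $s_u$ be the amount by which the weight at $u$ exceeds $1$, or zero if it does not. Minimize $f+L\sum_us_u^2$ over the unit cube, for a large constant $L$. The gradient is $O(L)$-Lipschitz and the cube has squared diameter $O(n)$. So $j$ Frank–Wolfe steps, each taking linear time, give error $O(Ln/j)$ [24].

Decreasing weights to restore feasibility raises $f$ by $O(\sum_us_u)\le L\sum_us_u^2+O(n/L)$. Rounding the weights down costs $O(n/N)$. ∎

Each vertex lies in $O(1)$ valid sets. So we obtain in linear time a cover by valid sets with $\mathrm{obj}(x)\le(1+\varepsilon)\mathrm{opt}$.

### 4.2 Rounding the cluster LP

In *clock rounding* [26, 13], every set draws an independent exponential time with a given rate, and every vertex goes to the earliest set that contains it. A pair is joined exactly when the earliest set touching it contains it. Constantly many random bits per clock reproduce the outcome at each vertex up to any constant error probability. This takes linear time and adds at most $\varepsilon n$ to the expected cost, which we ignore below.

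For $C\subseteq W\subseteq V$, let $\mathrm{cost}_W(C)$ be $e(C,W\setminus C)$ plus the number of non-edges in $C$. The restriction $z^W$ intersects every set with $W$. Given functions $b^+$ and $b^-$, the *budget* of an edge $e$ is $b^+(x_e)$ and that of a non-edge is $b^-(x_e)$. Let $\Phi(W,z)$ be the total budget of the pairs in $W$, and let $\mathrm{rel}_W(C)$ be the budget of those that touch $C$. Put
$$\mathrm{sav}(x)=\sum_{e\in E}x_e(x_e-\tfrac12)^2+\sum_{e\notin E}y_e.$$

**Theorem 15** (Azizeddin and Kipouridis [5]). *There are a constant $\lambda$ and explicit rational piecewise polynomials $b^+,b^-:[0,1]\to[0,2]$ with the following properties. We have $b^+(0)=b^-(1)=0$. The derivatives are $6$-Lipschitz and satisfy $\frac34<(b^+)'<3$ and $-3<(b^-)'<0$. Moreover, on every graph:*

*(i) Run clock rounding with rates $z_S$ until time $\lambda$, and let $W$ be the set of unclustered vertices. The cost of the decided pairs plus $\Phi(W,z^W)$ has expectation at most $\frac43\mathrm{obj}(x)-10^{-4}\mathrm{sav}(x)$.*

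*(ii) Let $z$ be a fractional cover of $W\ne\emptyset$. Suppose that, for every $u\in W$, no cover with the same restriction to $W\setminus\{u\}$ has smaller $\Phi$. Then some nonempty $C\subseteq W$ has $\mathrm{cost}_W(C)\le\mathrm{rel}_W(C)$.*

The properties of $b^\pm$ are (3.2) and Lemma 3.2 in [5], and (i) is Lemma 4.2 there. Part (ii) is a special case of their analysis of one pivot iteration [5, Sections 2.1 and 4]. That analysis bounds the expected cost of the pivot cluster by the expected released budget plus the gain $R$ of the preceding node moves. Under the hypothesis of (ii), no sequence of moves of one node is improving, so $z$ is unchanged and $R=0$.

**Lemma 16.** *Let $z$ be a cover by valid sets whose weights are multiples of $1/N$, for a large enough constant $N$. In $O(n)$ time we can find a clustering of expected cost at most $\frac43\mathrm{obj}(x)-10^{-4}\mathrm{sav}(x)$.*

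*Proof.* Run (i). It remains to cluster $W$ at cost at most $\Phi(W,z^W)$.

By continuity, $(b^-)'\le-\beta$ for some constant $\beta>0$. To *tidy* a cover, split every set into its connected components, and break components with more than $1+\Delta+3\Delta/\beta$ vertices into singletons. By the derivative bounds, this does not increase $\Phi$. In a tidy cover, the edges together with the pairs having $y_e>0$ form a graph $G^+$ of bounded degree.

We tidy at the start and after each of the following two operations, which we apply for as long as possible.

1. For some $u$, pass to a cover with weights in $\frac1N\mathbb Z$ and the same restriction to $W\setminus\{u\}$, if this lowers $\Phi$ by at least $1/(4N)$.
2. Output and remove a nonempty set $C$, connected in $G^+$, with $\mathrm{cost}_W(C)\le\mathrm{rel}_W(C)$.

The cost paid so far plus $\Phi$ never increases, and there are $O(n)$ operations.

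A choice in operation 1 is a probability vector $f$, where $f(R)$ is the weight of $R\cup\{u\}$. For $R\neq\emptyset$, it is bounded by the weight of $R$ in the restriction. If $R$ contains no neighbor of $u$, shifting $f(R)$ to $f(\emptyset)$ does not increase $\Phi$. So only $\emptyset$ and the sets containing a neighbor of $u$ are *relevant*, and their number is bounded in terms of $\Delta$ alone.

In operation 2, we have $\mathrm{rel}_W(C)=O(|C|)$ and $\mathrm{cost}_W(C)\ge|C|(|C|-1-\Delta)/2$, so $|C|=O(1)$. Both operations are therefore local. A queue of vertices whose surroundings have changed implements the process in $O(n)$ time.

Suppose that $W\ne\emptyset$ and operation 1 does not apply. We show that operation 2 does. Fix $u$ with current vector $f$. We claim that every feasible real vector $f'$ satisfies
$$\Phi(f')\ge\Phi(f)-\tau/2,\qquad\text{where }\tau=\tfrac12\|f-f'\|_1.\tag{1}$$

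Suppose not. We may assume that $f'$ uses only relevant sets. Round its coordinates at random to adjacent multiples of $1/N$, preserving their expectations and their sum. The result $f''$ is feasible, and $\mathrm{Var}f''(R)\le|f'(R)-f(R)|/N$. Since the derivatives of $b^\pm$ are Lipschitz, for large $N$ we get
$$\mathbb E\,\Phi(f'')\le\Phi(f')+O_\Delta(\tau/N)\le\Phi(f)-\tau/4.$$
Moreover $\mathbb E\|f''-f\|_1=2\tau$, so $\Pr[f''\ne f]\le N\tau$. Some outcome therefore lowers $\Phi$ by at least $1/(4N)$, a contradiction. This proves (1).

To remove the slack in (1), replace every vertex by three mutually adjacent copies, with the same outside neighbors and in the same sets. Suppose that one copy of $u$ changes its memberships, to a vector $f'$. Its distance to each of the other two copies becomes at least $\tau$. So the total budget changes by at least $-3\tau/2+2b^+(\tau)\ge0$. Thus (ii) applies and gives a nonempty set $C'$ in the tripled graph.

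Choose one copy of each vertex independently and uniformly, and let $C$ consist of the vertices whose chosen copy lies in $C'$. Pairs of copies of one vertex have budget zero, so $\mathbb E[\mathrm{rel}_W(C)-\mathrm{cost}_W(C)]\ge0$. The empty set contributes zero and has probability less than $1$. Hence some nonempty $C$ has $\mathrm{rel}_W(C)\ge\mathrm{cost}_W(C)$.

The difference $\mathrm{rel}_W(C)-\mathrm{cost}_W(C)$ is at most the sum of the same differences over the components of $C$ in $G^+$. So one component qualifies for operation 2. ∎

Lemmas 14 and 16 prove Theorem 4(a), and hence Theorem 2.

## 5 Nearly Bipartite Graphs

For a graph with edge weights $w_{ij}$ of total weight $w_{\rm tot}$, and a vector $t$, define
$$\mathrm{mass}(t)=\sum_{ij}w_{ij}(t_i^2+t_j^2),\qquad\mathrm{energy}(t)=\sum_{ij}w_{ij}(t_i+t_j)^2,$$
where the sums are over the edges.

**Theorem 17.** *For every $\alpha>0$ there is an $\eta>0$ with the following property. Consider an $n$-vertex graph with positive integer weights and bounded weighted degrees, in which some cut misses weight at most $\eta w_{\rm tot}$. In $O(n\log^\alpha n)$ time we can find, with probability at least $1/2$, a vector $t\in[-1,1]^n$ with*
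$$\mathrm{mass}(t)-23\,\mathrm{energy}(t)\ge\eta w_{\rm tot}.$$
*The constant $\eta$ does not depend on the degree bound.*

We use a known approximation of the cut norm. It combines a near-linear time solver for the Grothendieck SDP with additive error [4, 28, 30] and the rounding of Alon and Naor [2].

**Fact 18.** *Let $C$ be an integer matrix, given by its nonzero entries, with $\sum|C_{ij}|\le\Lambda$. Suppose that $h^\top Ch'\ge\varepsilon\Lambda$ for some sign vectors $h,h'$. Then sign vectors of value $\Omega(\varepsilon\Lambda)$ can be found with probability at least $1/2$ in time $\Lambda(\varepsilon^{-1}\log\Lambda)^{O(1)}$.*

Replace each vertex $i$, of weighted degree $k_i$, by $k_i$ copies. For the rest of this section, $n=2w_{\rm tot}$ is the number of copies. We may assume that $n$ is large and that $\alpha\le1$.

Let $P$ have entry $w_{ij}/(k_ik_j)$ between copies of $i$ and $j$. Put $W=(I-P)/2$ and $B=W-0.98I$. Then $W$ is positive semidefinite, and its absolute row sums are $1$. Averaging a vector $t$ over the copies of each vertex does not decrease $t^\top Bt$. For averaged vectors, $\|t\|^2=\mathrm{mass}$ and $t^\top Wt=\mathrm{mass}-\mathrm{energy}/2$, so $\mathrm{mass}-23\,\mathrm{energy}\ge46\,t^\top Bt$.

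It therefore suffices to do the following for some constant $\zeta=\zeta(\alpha)>0$. Given that a sign vector $x$ with $x^\top Wx\ge(1-\zeta)n$ exists, find $t\in[-1,1]^n$ with $t^\top Bt=\Omega(\zeta n)$. Outside running times, all implied constants in this section are absolute.

### 5.1 Peeling

**Lemma 19.** *Given $y\ne0$ with $y^\top Wy\ge0.99\|y\|^2$, we can find a set $F\subseteq\mathrm{supp}(y)$ and a vector $t\in[-1,1]^F$ with $t^\top Bt=\Omega(|F|)$ and $\|y_F\|^2=\Omega(\|y\|^2)$.*

*Proof.* Let $J=2^{12}$. Give coordinate $i$ the level $\lfloor\log_J|y_i|\rfloor$, and form bands of $J$ consecutive levels. If two levels differ by two or more, then $|y_iy_j|\le(y_i^2+y_j^2)/J$. Adjacent levels are separated by only one of the $J$ offsets. So, for the best offset, the terms of $y^\top By$ between bands total at most $6\|y\|^2/J$ in absolute value.

The restrictions $y_b$ to the bands thus satisfy $\sum_by_b^\top By_b\ge0.008\|y\|^2$. Let $F$ be the union of the bands with $y_b^\top By_b\ge0.004\|y_b\|^2$. Since $B\preceq I$, we have $\|y_F\|^2\ge0.004\|y\|^2$.

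Scale each of these $y_b$ so that its nonzero entries have absolute values in $[J^{-J},1]$. Add the scaled vectors one at a time, choosing each sign so that the new cross term is nonnegative. ∎

We maintain a set $U$, initially all coordinates. To *peel* a vector supported on $U$, we apply Lemma 19 if its hypothesis holds, and remove $F$ from $U$. We stop when at least $\zeta n$ coordinates have been removed. The vectors found have disjoint supports, so adding them with greedy signs gives the required $t$. Below, we assume that we have not yet stopped.

Let $L=\lceil\log n\rceil$ and $p=L^{-b}$, where $b$ is a large absolute constant divisible by $4$. Let $\ell=O(\log L)$ be least with $0.99^{2\ell}\le p^3$. Let $W_U$ be the principal submatrix on $U$, and put $A=W_U^\ell$. Multiplication by $A$ takes $O(n\ell)$ time in exact arithmetic. The sequence $g^\top W_U^jg$ is log-convex in $j$, so for $g\neq 0$ and $y=Ag$,
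$$\|y\|^2\ge p^3\|g\|^2\quad\Longrightarrow\quad y^\top Wy\ge0.99\|y\|^2.\tag{2}$$

### 5.2 Lowering the trace

**Lemma 20.** *Peel $Ag$ for $O(\log L)$ independent uniform sign vectors $g$, updating $A$ each time. With probability at least $0.9$, we stop or reach $\mathrm{tr}A^2\le p^2n$. Further peeling preserves this bound.*

*Proof.* Let $\pi_i=(A^2)_{ii}$ and $\pi=\mathrm{tr}A^2$. Apply Jensen's inequality to an orthonormal eigenbasis of $W_{U\setminus F}$. It gives $\mathrm{tr}\,W_{U\setminus F}^{2\ell}\le\pi-\sum_{i\in F}\pi_i$, so the trace never increases.

Suppose that $\pi>p^2n$, and let $y=Ag$. Then $\mathbb Ey_i^2=\pi_i$ and $\mathbb Ey_i^4\le3\pi_i^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $1/24$ we have both $\|y\|^2\ge\pi/2$ and $\sum_{i:\pi_i>0}y_i^4/\pi_i\le72\pi$. Then (2) applies, and Cauchy–Schwarz gives
$$\Omega(\pi^2)\le\|y_F\|^4\le72\pi\sum_{i\in F}\pi_i.$$
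So with constant probability the trace drops by a constant factor. It starts at no more than $n$. ∎

### 5.3 Solving a smaller instance

Restrict $x$ to $U$. Then $x^\top W_Ux\ge(1-3\zeta)n$. By Jensen's inequality, $\|Ax\|^2\ge\theta n$ for $\theta=(1-3\zeta)^{2\ell}/2$. Choose $\zeta$ so small that $\theta\ge L^{-\alpha/2}/2$. Then $p^{1/4}=o(\theta)$.

**Lemma 21.** *If $\mathrm{tr}A^2\le p^2n$, then in $O(n\ell)$ time we can, with constant probability, peel $\Omega(\theta n)$ coordinates.*

*Proof.* Sample independent sets $R,R'\subseteq U$, taking each element with probability $p$. Let $Q=\mathrm{diag}(\mathbf 1_R/p)$ and $Q'=\mathrm{diag}(\mathbf 1_{R'}/p)$. For sign vectors $h$ on $R$ and $h'$ on $R'$, put
$$\Gamma(h,h')=\langle AQh,AQ'h'\rangle.$$
Let $|A|$ denote the entrywise absolute value. By independence,
$$\mathbb E\|AQx-Ax\|^2\le pn,\qquad\mathbb E\big\||A|Q\mathbf 1-|A|\mathbf 1\big\|^2\le pn,\tag{3}$$
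and the same holds for $Q'$. Also, $|AQh|\le|A|Q\mathbf 1$ and $|A|\mathbf 1\le\mathbf 1$ entrywise.

*Estimating $\Gamma$.* From each $v\in R$, run $s=p^{-3/4}$ independent walks of length $\ell$. A walk at $i$ moves to $j\in U$ with probability $|W_{ij}|$ and multiplies its sign by that of $W_{ij}$. With the remaining probability it dies. Let column $v$ of $\tilde A$ be the average of the signed unit vectors at the endpoints, where dead walks count as zero.

This column has mean $Ae_v$ and expected squared norm at most $\|Ae_v\|^2+1/s$. Its expected entrywise absolute value is at most $|W_U|^\ell e_v$. Define $\tilde A'$ from $R'$ with new walks, and put $\tilde\Gamma(h,h')=\langle\tilde AQh,\tilde A'Q'h'\rangle$.

Let $\mathcal Y$ be a fixed finite family of vectors, each satisfying $|y|\le\beta$ entrywise for a fixed vector $\beta$. We claim that
$$\mathbb E\max_{h,\ y\in\mathcal Y}\big|\langle(\tilde A-A)Qh,y\rangle\big|=O\Big(\|\beta\|\sqrt{\frac{pn+\log|\mathcal Y|}{ps}}\Big).\tag{4}$$
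Given $R$, the inner product is a sum of independent centered terms, one for each walk. Before centering, a walk ending at $j$ contributes at most $\beta_j/(ps)$ in absolute value. Symmetrization and the subgaussian maximal inequality bound the left side of (4) by the expectation of
$$O\Big(\frac1{ps}\sqrt{|R|+\log|\mathcal Y|}\cdot\Big(\sum_{\rm walks}\beta_{\rm end}^2\Big)^{1/2}\Big).$$
The last sum has expectation at most $ps\|\beta\|^2$. Now (4) follows from Cauchy–Schwarz.

Write
$$\tilde\Gamma-\Gamma=\langle(\tilde A-A)Qh,AQ'h'\rangle+\langle\tilde AQh,(\tilde A'-A)Q'h'\rangle.$$
For the first term, condition on $R'$ and apply (4) with $\beta=|A|Q'\mathbf 1$. Here $\mathbb E\|\beta\|^2=O(n)$. For the second, condition on $R$ and its walks, and take $\beta=|\tilde A|Q\mathbf 1$. This is a sum of independent vectors, one for each $v\in U$, and its mean is at most $\mathbf 1$. Hence
$$\mathbb E\|\beta\|^2\le n+(\mathrm{tr}A^2+n/s)/p=O(p^{-1/4}n).$$
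In both cases $\mathbb E\log|\mathcal Y|=O(pn)$. Another use of Cauchy–Schwarz gives
$$\mathbb E\max_{h,h'}|\tilde\Gamma-\Gamma|=O(p^{1/4}n).\tag{5}$$

*Solving.* The matrix of $(ps)^2\tilde\Gamma$ is integral. It receives $\pm1$ from each pair of walks, one from $R$ and one from $R'$, with the same endpoint. The expected number of such pairs is at most $(ps)^2n=\sqrt p\,n$.

By Markov's inequality, with probability at least $0.9$, this number, the sizes of $R$ and $R'$, and the quantities in (3) and (5) are all at most $100$ times the bounds on their expectations. Assume this, and abort if there are too many walks or pairs. Then $\tilde\Gamma(x,x)\ge\theta n/2$.

Apply Fact 18 with $\Lambda=100\sqrt p\,n$ and $\varepsilon=\theta/200$. This takes $O(n)$ time if $b$ is large enough. With probability at least $1/2$, it returns $h,h'$ with $\tilde\Gamma(h,h')=\Omega(\theta n)$, and hence $\Gamma(h,h')=\Omega(\theta n)$.

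*Lifting.* Let $y$ be the longer of $AQh$ and $AQ'h'$. Then $\|y\|^2=\Omega(\theta n)$, whereas $\|Qh\|^2$ and $\|Q'h'\|^2$ are $O(n/p)$. By (2), we can peel $y$. The entrywise bounds and (3) give $\|y_F\|\le\sqrt{|F|}+10\sqrt{pn}$. Since $\|y_F\|^2=\Omega(\theta n)$, we conclude that $|F|=\Omega(\theta n)$. ∎

*Proof of Theorem 17.* Apply Lemma 20, and then apply Lemma 21 $O(1/\theta)$ times. We stop with probability at least $1/2$. The time is $O(n\ell(\log L+1/\theta))=O(nL^\alpha)$. ∎

## 6 Beyond the Cluster LP

### 6.1 The algorithm

The algorithm has a parameter $\nu=1/k$, for an integer $k$. For an edge $uv$, let
$$w_{uv}=\frac{|N(u)\setminus N[v]|}{|N(u)|}+\frac{|N(v)\setminus N[u]|}{|N(v)|}\le2,$$
and define
$$g(x)=\sum_{e\in E}\big(x_e(1-x_e)+w_ex_e\big)+3\sum_{e\notin E}y_e.$$
Then $0\le g\le3\,\mathrm{obj}$, and $f=\mathrm{obj}-\nu g$ is convex. By Lemma 14, we compute a cover $z$ by valid sets that minimizes $f$ among such covers up to $\nu^3\mathrm{opt}$. The perturbation $g$ will give us information about the optimal clustering.

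Call an edge *short* if $x_e<1/4$, and *middle* otherwise. Let $M$ be the number of middle edges.

A *piece* is a family of disjoint clusters that all lie within distance $5$ of one vertex. Its *value* $\mathrm{val}$ is the following sum over the pairs with at least one end in the piece:

- $+2$ for each middle edge inside one of its clusters;
- $-1$ for each other middle edge;
- $-5$ for each short edge that is not inside one of its clusters;
- $-5$ for each non-edge inside one of its clusters.

A single set counts as a piece. Pieces can take part in clock rounding: each vertex goes to its cluster in the earliest piece that covers it. By Lemma 14, we compute a fractional packing $p$ of pieces whose total value is within $\nu\,\mathrm{opt}$ of the maximum.

The *conflict graph* has the support of $z$ as its vertex set. For every middle edge $e$, every $S\supseteq e$, and every $S'$ containing exactly one end of $e$, it has an edge $SS'$ of weight $z_Sz_{S'}$. We scale the weights by $N^2$ and run Theorem 17 to get a vector $t$. If $t$ does not satisfy the stated inequality, we set $t=0$.

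We return the best of the following clusterings.

1. The rounding of Lemma 16.
2. Clock rounding with rates $z_S\sqrt{|S|}$.
3. Clock rounding with rates $z+\xi p$, for each $\xi\in\{1,\frac12,\dots,\frac1k\}$.
4. Clock rounding with rates $z_S(1+t_S/2)$, and with rates $z_S(1-t_S/2)$.

For fixed $k$ and $\Delta$, the time is $O(n\log^\alpha n)$.

We show that for some $k$, depending only on $\alpha$, the expected cost is always at most $(4/3-k^{-2})\mathrm{opt}$. Suppose not, and choose a counterexample for each $k$, of any maximum degree. In the rest of the paper, $o(\cdot)$ refers to $k\to\infty$ and is uniform over the vertices, edges and sets concerned. The constants in $O(\cdot)$ are absolute.

### 6.2 The optimal clustering

The *ideal value* of $x_e$ is $0$ for a short edge, $1/2$ for a middle edge and $1$ for a non-edge. Let $\mathrm{err}_e$ be the distance of $x_e$ from its ideal value. Put $\mathrm{err}(u)=\sum_v\mathrm{err}_{uv}$ and $\mathrm{Err}=\sum_e\mathrm{err}_e$.

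Let $T(u)$ consist of $u$ and its neighbors along short edges, and let $A(u)$ be its other neighbors. Put
$$\mu(u)=|A(u)|,\qquad d(u)=|T(u)|+\mu(u)/2.$$
Fix an optimal clustering, with distance vector $x^*$. Let $K(u)$ be the cluster of $u$, and put
$$B(u)=N[u]\setminus K(u),\qquad\mathrm{err}^*(u)=|T(u)\setminus K(u)|+|K(u)\setminus N[u]|.$$
Let $Y(u)$ be the number of non-adjacent pairs in $B(u)$, divided by $|N(u)|$.

**Lemma 22.** *We have $M=(2+o(1))\mathrm{opt}$. Each of $\mathrm{Err}$, $\sum_u\mathrm{err}^*(u)$ and $\sum_uY(u)$ is $o(M)$.*

*Proof.* From $(1-3\nu)\mathrm{obj}(x)\le f(x)$ we get $\mathrm{obj}(x)\le(1+O(\nu))\mathrm{opt}$. Since clustering 1 fails,
$$\mathrm{obj}(x)\ge(1-O(\nu^2))\mathrm{opt},\qquad\mathrm{sav}(x)=O(\nu)\mathrm{opt}.$$
Short edges and non-edges contribute at most $16\,\mathrm{sav}(x)$ to $\mathrm{Err}$. By Cauchy–Schwarz, middle edges contribute at most $2\sqrt{M\,\mathrm{sav}(x)}$. As $M\le4\,\mathrm{obj}(x)$, we get $\mathrm{Err}=o(\mathrm{opt})$. The estimate of $M$ follows from $|\mathrm{obj}(x)-M/2|\le\mathrm{Err}$.

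Compare $f$ at $x$ and at the feasible point $x+\nu(x^*-x)$. The quadratic term is $\nu^3\sum_{e\in E}(x_e^*-x_e)^2=O(\nu^3)\mathrm{opt}$. So $\nabla f(x)\cdot(x^*-x)\ge-O(\nu^2)\mathrm{opt}$. Together with the lower bound on $\mathrm{obj}(x)$, this gives
$$\nabla g(x)\cdot(x^*-x)\le O(\nu)\mathrm{opt}.$$

Let the optimum cut $s^*$ short edges and join $n^*$ non-edges. The terms $x_e(1-x_e)$ contribute at least $s^*-O(\mathrm{Err})$ to the left side. The non-edges contribute at least $3n^*-O(\mathrm{Err})$.

The term $\sum_ew_ex_e$ is the sum of $(x_{uv}+x_{uv'})/|N(u)|$ over the induced paths $v,u,v'$. For such a path, $x_{uv}+x_{uv'}\le1+\mathrm{err}_{uv}+\mathrm{err}_{uv'}$. Also, $x^*_{uv}+x^*_{uv'}-1$ equals $1$ if both edges are cut, $-1$ if both are joined, and $0$ otherwise. By validity, the joined paths between the ends of one non-edge have total weight $\sum1/|N(u)|\le2$. So this term contributes at least $\sum_uY(u)-2n^*-O(\mathrm{Err})$.

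Adding up gives $s^*+n^*+\sum_uY(u)=o(M)$. ∎

In particular, each clustering in our list has expected cost at least $(2/3-o(1))M$.

We say that *typical* vertices have a property if the exceptions have total $\mu$-weight $o(M)$. Typical edges have a property if there are $o(M)$ exceptions. By Markov's inequality, if $h\ge0$ and $\sum_uh(u)=o(M)$, then $h(u)=o(\mu(u))$ for typical $u$.

Consequently, a typical vertex $u$ meets only $o(\mu(u))$ edges that lack the edge properties proved so far. Likewise, both ends of a typical middle edge have all the vertex properties proved so far. We use these two facts freely. Near a vertex $u$, we write $d=d(u)$. We write $X\sqsubseteq X'$ if $|X\setminus X'|=o(d)$, and $X\approx X'$ if $|X\triangle X'|=o(d)$.

### 6.3 Local improvements

Let $\mathbb E_u$ refer to a random set $S\ni u$, chosen with probability $z_S$. Call $S$ *regular at $u$* if $T(u)\sqsubseteq S\sqsubseteq N[u]$ and $|S|=(1+o(1))d(u)$.

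**Lemma 23.** *At a typical vertex, the random set is regular with probability $1-o(1)$. A typical edge $uv$ has $d(v)=(1+o(1))d(u)$.*

*Proof.* We analyze clustering 2. Put $\bar d(u)=\mathbb E_u|S|$, so that $|\bar d(u)-d(u)|\le\mathrm{err}(u)$. Put $\rho_u=\mathbb E_u\sqrt{|S|}$ and $\kappa_u=\rho_u/\sqrt{\bar d(u)}\le1$. Every set at $u$ has size at most $4d(u)$.

A vertex with $\mathrm{err}(u)>d(u)/2$ lies in $O(\mathrm{err}(u))$ violated pairs. At every other vertex, $\sqrt{|S|}/\rho_u\le4d(u)/\bar d(u)\le8$. So a short edge or non-edge $e$ between two such vertices is violated with probability at most $16\,\mathrm{err}_e$. Hence short edges and non-edges cost $O(\mathrm{Err})$ in total.

Consider a middle edge $uv$ with $y=y_{uv}>0$. Put $a=\sum_{S\ni u,v}z_S\sqrt{|S|}$ and $r=(\rho_u+\rho_v)/a$. The edge is joined with probability
$$\frac1{r-1}\ge\frac{4y^2}{r-1}-O(\mathrm{err}_{uv})\ge4y^2\cdot\frac{7-r}9-O(\mathrm{err}_{uv}).$$
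By Cauchy–Schwarz, $y^2/a\le\sum_{S\ni u,v}z_S/\sqrt{|S|}$. Writing $m_u=|S\cap A(u)|$, the expected number of joined middle edges is therefore at least
$$\frac79M-\frac49\sum_u\rho_u\,\mathbb E_u\frac{m_u}{\sqrt{|S|}}-O(\mathrm{Err}).\tag{6}$$

Let $\tau=|S|-m_u$. Then $\mathrm{Var}_u\sqrt\tau\le\mathbb E_u\big|\tau-|T(u)|\big|\le\mathrm{err}(u)$. Hence
$$\mathbb E_u\frac{m_u}{|S|}=1-\mathbb E_u\frac\tau{|S|}\le1-\frac{(\mathbb E_u\sqrt\tau)^2}{\bar d(u)}\le\frac{\mathbb E_um_u+\mathrm{err}(u)}{\bar d(u)}.$$
By Cauchy–Schwarz again, the summand in (6) is at most $\kappa_u\mu(u)/2+2\,\mathrm{err}(u)$. So (6) is at least
$$\frac M3+\frac29\sum_u(1-\kappa_u)\mu(u)-o(M).$$

Since clustering 2 fails, typical vertices have
$$1-\kappa_u=\tfrac12\mathbb E_u\Big(\sqrt{|S|/\bar d(u)}-1\Big)^2=o(1).$$
They also have $\mathrm{err}(u)=o(d)$, which proves the first claim.

A typical middle edge has $y_{uv}=1/2+o(1)$, so some set is regular at both ends. A typical short edge has $x_{uv}=o(1)$. It also has $\mathrm{err}=o(d)$ at both ends, because the vertices with $\mathrm{err}(u)>\beta d(u)$ meet at most $2\,\mathrm{Err}/\beta$ edges. The second claim now follows from $|\bar d(u)-\bar d(v)|\le4x_{uv}\max\{d(u),d(v)\}$. ∎

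**Lemma 24.** *Every fractional packing of pieces has value at most $o(M)$. Moreover, $\sum_Sz_S|\mathrm{val}(S)|=o(M)$, and $\sum_K|\mathrm{val}(K)|=o(M)$ over the optimal clusters $K$.*

*Proof.* Consider clustering 3. For a pair $e$, let $p_1$ be the weight of the pieces that join it, and let $p_2\le2$ be the weight of those that touch it. It is joined with probability $(y_e+\xi p_1)/(1+x_e+\xi p_2)$.

For a middle edge, this equals $\frac13+\frac29\xi(3p_1-p_2)\pm O(\xi^2+\mathrm{err}_e)$. A short edge is cut with probability at most $2x_e+\xi(p_2-p_1)$. A non-edge is joined with probability at most $y_e+\xi p_1$. So the expected cost is at most
$$\tfrac23M-\tfrac29\xi\,\mathrm{val}(p)+O(\xi^2M)+o(M).$$
If $\mathrm{val}(p)=\Omega(M)$ along a subsequence, a small fixed $\xi$ gives a contradiction. This proves the first claim.

It follows that the positive terms in $\sum_Sz_S\mathrm{val}(S)$ and in $\sum_K\mathrm{val}(K)$ total $o(M)$. Counting pair by pair, the first sum is at least $-O(\mathrm{Err})$. The optimum cuts at most $\mathrm{opt}$ middle edges, so the second sum is at least $2M-4\,\mathrm{opt}-o(M)\ge-o(M)$. The negative terms therefore total $o(M)$ as well. ∎

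We apply Lemma 24 to three packings.

**Lemma 25.** *A typical vertex $u$ has $\mu(u)\ge d(u)/20$.*

*Proof.* Let $u$ be typical with $\mu(u)<d/20$, and let $S$ be regular at $u$. Let $J$ be the set of $w\in A(u)\setminus S$ for which the edge $uw$ is typical.

For $w\in J$, some set is regular at both $u$ and $w$. So $T(u)\sqsubseteq N[w]$ and $T(w)\sqsubseteq N[u]$. The triangle inequality for $x$ gives $|T(u)\cap T(w)|\le4(\mathrm{err}(u)+\mathrm{err}(w))=o(d)$. Thus $|S\setminus N(w)|$, $|T(w)|$ and $|J|$ are all at most $d/20+o(d)$. Consequently,
$$\begin{aligned}\mathrm{val}(S\cup J)-\mathrm{val}(S)&\ge\sum_{w\in J}\Big(3|S|-8|S\setminus N(w)|-\mu(w)-5|T(w)|-5|J|\Big)\\&\ge\Big(\frac1{10}-o(1)\Big)d\,|J|.\end{aligned}$$

For every such pair $(u,S)$, give $S\cup J$ the weight $z_S/(4d(u))$. A vertex receives weight at most $1/4+o(1)$ through the sets $S$, and at most $1/2+o(1)$ through the sets $J$. So this is a fractional packing.

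The terms $\mathrm{val}(S)$ contribute $o(M)$ in absolute value. Also, $\sum_Sz_S|J|=(1/2\pm o(1))\mu(u)$. Hence the packing has value at least $(1/80-o(1))\sum_u\mu(u)-o(M)$, where the sum is over the vertices considered. By Lemma 24, this sum is $o(M)$. ∎

**Lemma 26.** *A typical vertex $u$ has $|K(u)|=(1+o(1))d(u)$.*

*Proof.* From the definition of value, every set $X$ has
$$\mathrm{val}(X)=\sum_{v\in X}\Big(2(|X|-d(v))-3|T(v)\setminus X|-\tfrac92|X\setminus N[v]|\Big).$$
Fix $\beta>0$. Suppose that an optimal cluster $K$ contains a typical $u$ with $|K|\ge(1+\beta)d$. As $K\sqsubseteq N[u]$, Lemma 23 gives a subset $X\approx K$ of $K$ on which $d(v)=(1+o(1))d$. Then
$$\mathrm{val}(X)\ge(2\beta-o(1))d^2-5\sum_{v\in K}\mathrm{err}^*(v).$$
The vertices of $K$ that could serve as $u$ have $\mu$-weight at most $2|K|^2\le32d^2$. The sets $X$ for different $K$ are disjoint, so by Lemma 24 these vertices have total weight $o(M)$. Since $\beta$ is arbitrary, typical vertices have $|K(u)|\le(1+o(1))d(u)$.

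Every vertex has $|K(u)|-d(u)\le\mu(u)/2+\mathrm{err}^*(u)$. With Lemma 25, the positive terms of $\sum_u(|K(u)|-d(u))$ therefore total $o(M)$. Up to $\sum_u\mathrm{err}^*(u)$, the whole sum is twice the number of joined middle edges minus $M$, which is at least $-o(M)$. So the negative terms total $o(M)$ too. ∎

Put $B^+(u)=B(u)\cup T(u)$. For typical $u$, we now know that
$$|B(u)|=\mu(u)/2\pm o(d)\ge d/41,\qquad|B^+(u)|=(1+o(1))d.\tag{7}$$
Also, only $o(d)$ vertices of $B(u)$ lie in $T(u)$.

**Lemma 27.** *If $uw$ is a typical middle edge cut by the optimum, then $|N(w)\cap K(u)|=o(d)$ or $|N(u)\cap K(w)|=o(d)$.*

*Proof.* For each optimal cluster $K$, let $\hat K\ne K$ maximize $e(K,\hat K)$. Mark each cluster as a center or a leaf uniformly at random. Attach a leaf $K$ to $\hat K$ if $\hat K$ is a center and $e(K,\hat K)>0$.

The resulting stars are disjoint pieces. Their expected total value is at least $\frac14\sum_Ke(K,\hat K)-\sum_K|\mathrm{val}(K)|$. By Lemma 24, $\sum_Ke(K,\hat K)=o(M)$. Spread each term evenly over the vertices of $K$. Then, for some $\omega=o(1)$, the cluster $K$ of a typical vertex has $e(K,K')\le\omega|K|^2$ for all other clusters $K'$.

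For such $K$ and $K'$, consider the edges between them whose ends both have more than $\omega^{1/4}|K|$ neighbors in the other cluster. Their number is at most
$$\Big(\frac{e(K,K')}{\omega^{1/4}|K|}\Big)^2\le\sqrt\omega\;e(K,K').$$
This sums to $o(M)$. ∎

### 6.4 The conflict graph is nearly bipartite

**Lemma 28.** *Let $uv$ be a typical middle edge, and let $S$ be the random set at $u$. With probability $1-o(1)$, either $S\approx K(u)$ or $S\approx B^+(u)$, and $v\in S$ if and only if $v$ belongs to the set that $S$ approximates.*

*Proof.* Let $u$ be typical. By (7) and $Y(u)=o(d)$, there is a typical middle edge $uw$ with $w\in B(u)$ and $B(u)\sqsubseteq N[w]$. Consider the sets that contain $u$ and $w$ and are regular at both. They have weight $1/2+o(1)$. We show that each such $S$ has $S\approx B^+(u)$, using the two cases of Lemma 27.

- If $|N(w)\cap K(u)|=o(d)$, then $S\sqsubseteq N[u]\cap N[w]\sqsubseteq B(u)$. Comparing sizes gives $S\approx B^+(u)$.
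- If $|N(u)\cap K(w)|=o(d)$, the same argument gives $S\approx B^+(w)$. Also $B(u)\sqsubseteq N[u]\cap N[w]\sqsubseteq B(w)\sqsubseteq S$. Since $T(u)\sqsubseteq S$, comparing sizes again gives $S\approx B^+(u)$.

The set $X=A(u)\cap K(u)$ is disjoint from $B^+(u)$, and $\mathbb E_u|S\cap X|\ge|X|/2-\mathrm{err}(u)$. The sets containing $w$ contribute only $o(d)$ to this expectation. The remaining sets have weight $1/2+o(1)$, so all but weight $o(1)$ of them have $X\sqsubseteq S$. By regularity and Lemma 26, these have $S\approx K(u)$.

Thus the expected number of $v\in A(u)$ for which the statement fails is $o(d)=o(\mu(u))$. Markov's inequality completes the proof. ∎

**Lemma 29.** *The conflict graph has a cut that misses an $o(1)$ fraction of its weight.*

*Proof.* Call a set $S$ *on* if $|S\triangle K|\le|S|/100$ for some optimal cluster $K$, and *off* otherwise. For typical $u$, the sets $S\approx K(u)$ are on.

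Suppose that a set $S\approx B^+(u)$ is on because of a cluster $K'$. By (7), there is a typical middle edge $uv$ with $v\in B(u)\cap K'$. Applying Lemma 28 at both ends gives $B^+(v)\approx B^+(u)\approx S$. But $B(v)$ is disjoint from $K(v)=K'$ and has at least $d(v)/41$ elements, a contradiction. So the sets $S\approx B^+(u)$ are off.

By Lemma 28, a typical middle edge now contributes weight $o(1)$ to pairs of sets on the same side. Before scaling, each middle edge contributes total weight $2x_ey_e\le1/2$, and these sum to $(1/2-o(1))M$. ∎

*Proof of Theorem 4(b).* For large $k$, Lemma 29 provides the hypothesis of Theorem 17. In terms of the unscaled weights, we get
$$\mathbb E\big[\mathrm{mass}(t)-23\,\mathrm{energy}(t)\big]\ge(\eta/4-o(1))M.\tag{8}$$

Fix $t$ and choose one of the two roundings in item 4 at random. The rates are between $z_S/2$ and $3z_S/2$, so short edges and non-edges cost $O(\mathrm{Err})$.

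Consider a middle edge $e$ with $y_e>0$. Independently and in proportion to $z$, sample a set $S\supseteq e$ and a set $S'$ containing exactly one end of $e$. Put $a=\mathbb Et_S/2$, $b=\mathbb Et_{S'}/2$ and $\sigma=a+b$. Up to $O(\mathrm{err}_e)$, the edge is joined with probability
$$\frac12\Big(\frac{1+a}{3+a+2b}+\frac{1-a}{3-a-2b}\Big)=\frac13+\frac2{27}\cdot\frac{2a^2-5a\sigma+2\sigma^2}{1-(a+2b)^2/9}.$$
The numerator is at least $a^2-5\sigma^2$, and the denominator lies in $[3/4,1]$. So the expression is at least $\frac13+\frac2{27}(a^2-7\sigma^2)$.

Let $v$ be the sum of the variances of $t_S/2$ and $t_{S'}/2$. Put
$$m_e=\tfrac14\mathbb E(t_S^2+t_{S'}^2)=a^2+b^2+v,\qquad q_e=\tfrac14\mathbb E(t_S+t_{S'})^2=\sigma^2+v.$$
Then $m_e\le3a^2+2q_e$, and so $a^2-7\sigma^2\ge(m_e-23q_e)/3$. Since $2x_ey_e=1/2-O(\mathrm{err}_e)$, summing over the middle edges shows that the expected cost is at most
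$$\frac23M-\frac1{81}\big(\mathrm{mass}(t)-23\,\mathrm{energy}(t)\big)+O(\mathrm{Err}).$$

By (8), the expectation over $t$ is at most $(2/3-\eta/324+o(1))M$. As $\eta$ does not depend on $k$, this contradicts the choice of the counterexamples. Hence some $k$ works, with $c=4/3-k^{-2}$. ∎

Theorem 1 follows from Theorems 3 and 4(b), with $t(n)=\max\{1,\log^\alpha n\}$ and $\varepsilon=k^{-2}/2$. The static version follows by running the algorithm of Lemma 7 on the clustering into singletons, for which $D=E$.
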